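# Optimal Linear Probing with Few Features: The Limits of Importance Ordering in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-factor contrastive learning (triCL) sorts its features by eigenvalue, so that a downstream task can keep only the first $m$. In this paper, we ask how accurate any $m$ features chosen without labels can be. We work at the population level, with unrestricted encoders and the best linear probe. There are $C$ balanced classes, augmentation changes the label with probability at most $\alpha$, and at most $k$ eigenvalues of the augmentation graph exceed $1-\gamma$. For $m\ge3$ and $k\ge\max\{2C,160(m+1)\}$, we prove that the minimax expected classification error of randomized encoders is
$$\Theta\Big(\min\Big\{1,\ \frac{\alpha}{\gamma}+\frac{k}{Cm}\Big\}\Big),$$
with absolute constants and no logarithmic factors. Importance ordering is far from this rate: the top $m$ triCL features can have error at least $(1-1/C)(1-m/k)$, even with distinct eigenvalues and arbitrarily small $\alpha$. In contrast, $m$ coordinates of a uniformly rotated spectral contrastive solution attain the rate up to a factor $\log C$, with high probability and for all balanced labelings at once.

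## 1 Introduction

Spectral contrastive learning (SCL) recovers the leading eigenfunctions of the augmentation graph up to a rotation [2]. Zhang, Wang and Wang [1] remove the rotation by learning a diagonal importance matrix. Their method, triCL, returns the eigenfunctions in order of eigenvalue. They bound the linear probing error of its first $m$ features by
$$c_1\sum_{i>m}\sigma_i^2+c_2\alpha, \tag{1}$$
where the $\sigma_i$ are the eigenvalues. They obtain a larger bound for $m$ randomly selected SCL features, and conclude that selection by importance is preferable [1, Theorem 5.1].

However, a comparison of upper bounds does not show which method is better, or how much a third method could gain. The question matters most when the graph has many more nearly disconnected clusters than there are features. Bound (1) is then vacuous.

In this paper, we determine the optimal error in this regime. Suppose that the graph consists of $k$ equal clusters and the task has $C$ balanced classes. The top $m$ eigenfunctions may describe about $m$ clusters and merge all the others. Yet each class has its own weight vector, and this vector only has to select about $k/C$ clusters. This suggests that the relevant dimension is $k/C$. We prove that it is, assuming only a bound on one eigenvalue and no cluster structure.

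Our contributions, all for population-level encoders and balanced classes, are as follows.

- We construct instances on which the comparison in [1] is reversed. With $k=C$ and small $\alpha$, triCL needs $\Omega(C)$ features to reach a small constant error, while uniformly rotated SCL needs $O(\log C)$. On every graph, the latter has error $O(\alpha/\gamma+k\log C/(Cm))$ with high probability.
- We prove that every label-free encoder has worst-case expected error $\Omega(\min\{1,\alpha/\gamma+k/(Cm)\})$ when $k\ge\max\{2C,160(m+1)\}$.
- As our main result, we show that for $m\ge 3$ every graph has a randomized encoder attaining this rate. In particular, when the spectral tail in (1) is large compared with $m$ and $C$, it can be divided by $Cm$, and in the worst case by no more.

## 2 Related Work

**Linear Probing of Spectral Features.** HaoChen et al. [2] introduced the augmentation graph analysis. Its standard guarantee for the top $m$ eigenfunctions is $O(\alpha/(1-\sigma_{m+1}))$, which requires at least as many features as clusters. Johnson et al. [3] prove that these eigenfunctions are minimax optimal for least-squares approximation of approximately invariant targets. Our results show that this optimality does not extend to multiclass classification error. The recent analysis of Luthra et al. [4] also measures a task by its projection onto the leading eigenspace.

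**Representations with Few Dimensions.** With $k$ exact clusters, Dubois et al. [5] show that $k-1$ dimensions are needed to solve every invariant task without error. HaoChen and Ma [6] use fewer dimensions by restricting the architecture and the tasks. Tosh et al. [7] obtain squared error of order $1/m$ from random landmarks, with a constant depending on the variance of a density ratio. Nanda et al. [8] observe empirically that random subsets of neurons retain much of the probing accuracy. To our knowledge, the optimal joint dependence on $m$, $k$ and $C$ was not known.

**Techniques.** Random projections preserve margins [9], and the moment curve allows any few points to be separated from the rest [10]. Our optimal encoder combines these two devices. Its analysis uses smooth localization, as in higher-order Cheeger inequalities [11], and the random-walk method of Arora, Barak and Steurer [12] for finding small non-expanding sets. Our analysis of random selection uses Gordon's escape theorem [13, 14] in the manner familiar from compressed sensing.

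## 3 Preliminary

**Augmentation Graph.** We use the setting of [1, 2]. Let $X$ be the set of $N<\infty$ augmented samples. A positive pair $(x,x^+)$ consists of two independent augmentations of one natural sample $\bar x$. Denote its joint law by $A$ and its marginal by $\mu>0$. For functions on $X$, inner products and $\|\cdot\|$ refer to $L^2(\mu)$. We write $|\cdot|$ for Euclidean norms, and $\lesssim$ hides absolute constants only.

The Markov operator $T(x,x')=A_{xx'}/\mu(x)$ is self-adjoint and positive semidefinite. It has eigenvalues $1=\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenfunctions $f_1,f_2,\dots$. We set $\sigma_i=0$ and $f_i=0$ for $i>N$. Our only assumption on the graph is
$$\sigma_{k+1}\le1-\gamma,\qquad 0<\gamma\le1. \tag{2}$$
Let $F=(f_1,\dots,f_k)$, and let $\Pi$ project onto the span of these functions. The *leverage* $\ell(x)=|F(x)|^2$ satisfies $\mathbb E\ell\le k$.

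**Contrastive Encoders.** The optimal $k$-dimensional SCL encoders are $O\Sigma^{1/2}F$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $O$ is orthogonal [2]. We write $f^{(m)}_{O}$ for the first $m$ coordinates. When $O$ is uniformly distributed, selecting $m$ coordinates at random gives the same distribution. If the leading eigenvalues are distinct, the top $m$ triCL features are $f^{(m)}_{\rm tri}=(f_1,\dots,f_m)$ up to signs [1].

**Linear Probing.** Natural and augmented samples have labels $y\in[C]$, where $C\ge2$. The *augmentation error* $\Pr[y(x)\ne y(\bar x)]$ is at most $\alpha$. Let $y_c$ be the indicator of class $c$ on $X$. A labeling is *balanced* if $\mathbb Ey_c\le p:=2/C$ for every $c$. Note that
$$\operatorname{cut}(y):=\Pr[y(x)\ne y(x^+)]=\sum_c\langle y_c,(I-T)y_c\rangle\le2\alpha .$$

A probe assigns an affine function of $f(x)$ to each class and predicts the class with the largest score, breaking ties by index. The error $\mathcal E(f,y)$ is the smallest misclassification probability of a probe under $\mu$.

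A majority vote over augmentations gives error at most $2(\mathcal E+\alpha)$ on natural samples. In our hard instances, natural and augmented samples have the same distribution and labels, so the lower bounds also hold for probes applied directly to natural samples.

## 4 Importance Ordering versus Random Selection

In Section 4.1, we show that the most important features can be nearly useless. In Section 4.2, we show that uniformly rotated features avoid this failure on every graph.

### 4.1 Downstream Error of Importance Ordering

**Theorem 4.1.** *Let $k\ge C\ge2$ and $0<\alpha<1$. There are a graph with $\sigma_1>\dots>\sigma_k>\sigma_{k+1}=0$ and a balanced labeling with augmentation error at most $\alpha$ such that, for every $1\le m\le k$,*
$$\mathcal E(f^{(m)}_{\rm tri},y)\ge\Big(1-\frac1C\Big)\Big(1-\frac mk\Big).$$

The instance satisfies the identifiability assumption of [1]. When $k=C$, every feature is a function of the class, so the failure is not caused by irrelevant features. Each successive feature separates only one more class from the rest.

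### 4.2 Downstream Error of Random Selection

**Theorem 4.2.** *Assume (2), let $1\le m\le k$, and let $O$ be a uniformly random orthogonal matrix. With probability at least $1-2e^{-c_0m}$, where $c_0>0$ is absolute, all balanced labelings simultaneously satisfy*
$$\mathcal E(f^{(m)}_O,y)\lesssim\frac{\operatorname{cut}(y)}{\gamma}+\frac{k\log C}{Cm}.$$
*Moreover, some fixed $O$, chosen without labels, satisfies this bound for all $m\le k$.*

Take $k=C$, $\alpha\le\varepsilon$ and $m=\lceil\varepsilon^{-1}\log C\rceil$ in Theorem 4.1, and let $C\to\infty$. Random selection has error $O(\varepsilon)$, while the error of triCL tends to one. The two upper bounds of [1] are vacuous here and are not contradicted. The example shows that their order does not determine the order of the errors.

## 5 Optimal Error of Label-free Features

We now allow arbitrary encoders, which may depend on the entire graph but not on the labels. Section 5.1 gives the lower bound, and Section 5.2 matches it.

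### 5.1 A Lower Bound for All Encoders

**Theorem 5.1.** *Let $C\ge2$, $m\ge1$, $k\ge\max\{2C,160(m+1)\}$, $\alpha\in[0,1]$ and $\gamma\in(0,1]$. There are a graph satisfying (2) and a distribution over balanced labelings, each with augmentation error at most $\alpha$, such that every $f:X\to\mathbb R^m$ satisfies*
$$\mathbb E_y\,\mathcal E(f,y)\gtrsim\min\Big\{1,\frac\alpha\gamma+\frac k{Cm}\Big\}.$$

By averaging, the bound also applies to randomized encoders. Thus random selection is optimal up to a factor $\log C$ in this range.

### 5.2 A Matching Upper Bound

**Theorem 5.2.** *Assume (2), and let $C\ge2$ and $m\ge3$. There is a distribution over encoders $f:X\to\mathbb R^m$, depending only on the graph and on $k,\gamma,C,m$, such that every balanced labeling satisfies*
$$\mathbb E_f\,\mathcal E(f,y)\lesssim\frac{\operatorname{cut}(y)}\gamma+\frac k{Cm}.$$

Since $\operatorname{cut}(y)\le2\alpha$, Theorems 5.1 and 5.2 give the minimax rate stated in the abstract.

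The logarithm in Theorem 4.2 comes from controlling $C$ competing scores. To remove it, we assign each sample to a small set that retains a constant fraction of its random walk. One block of features identifies this set and rules out all classes with little mass in it. A second block, a random projection, decides among the remaining classes. The key step is Lemma A.2, which shows that the set can be chosen small exactly where the projection is noisy. The number of competitors and the probability of a projection error then cancel.

The theorem also yields an ordered representation and the optimal form of (1).

**Corollary 5.3.**

1. *Under (2), there is one random sequence of features whose first $m$ entries satisfy the bound of Theorem 5.2 for every $m\ge3$.*
2. *Let $m\ge3$, and let $\tau\ge\max\{2C,160(m+1)\}$ be an integer. Consider graphs with $\sum_{i>m}\sigma_i^2\le\tau$ and balanced labelings with augmentation error at most $\alpha$. The minimax expected error of randomized label-free $m$-dimensional encoders is $\Theta(\min\{1,\alpha+\tau/(Cm)\})$.*

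## 6 Conclusion

For balanced classes, $m\ge3$ and $k\ge\max\{2C,160(m+1)\}$, we determined the optimal linear probing error of $m$ label-free features up to an absolute constant. Ordering by eigenvalue can perform near chance in this range, while a uniform rotation of the same features is optimal up to $\log C$.

These results concern what a representation can express. The optimal encoder comes from a minimax argument, and we do not bound its computational cost, the size of its probe weights, or the number of labels needed to fit the probe. For deterministic encoders, a factor $\log C$ remains between Theorems 4.2 and 5.1.

## A Proofs

### A.1 Proof of Theorem 4.1

Let the natural samples be uniform on $X=[k]$, and label each point by its residue modulo $C$. This labeling is balanced because $k\ge C$.

Let $M_j$ be the Markov matrix that fixes each $x<j$ and resamples each $x\ge j$ uniformly from $\{j,\dots,k\}$. Use the augmentation
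$$M=(1-\alpha)I+\frac{\alpha}{k-1}\sum_{j=1}^{k-1}M_j.$$
It moves a point with probability at most $\alpha$. Since it is symmetric, $\mu$ is uniform and $T=M^2$.

For $1\le i<k$, let $h_i$ equal $0$ below $i$, equal $k-i$ at $i$, and equal $-1$ above $i$. Then $M_jh_i=0$ for $j\le i$, and $M_jh_i=h_i$ for $j>i$. Hence
$$Th_i=\Big(1-\frac{\alpha i}{k-1}\Big)^2h_i.$$
The eigenvalues are therefore distinct and positive, and the top $m$ eigenfunctions are multiples of $1,h_1,\dots,h_{m-1}$.

All of these functions are constant on $\{m,\dots,k\}$. At most $(k-m)/C+1$ of those $k-m+1$ points share a label. Every probe thus misclassifies at least $(k-m)(1-1/C)$ points. ∎

### A.2 Proof of Theorem 4.2

Write $\operatorname{gw}(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. We use the escape theorem [13; 14, Theorem 9.4.7]: there are absolute constants $c_0,c'>0$ such that a subset $K'$ of the unit sphere with $m\ge c'\operatorname{gw}(K')^2$ is missed by a uniformly random subspace of codimension $m$ with probability at least $1-2e^{-c_0m}$.

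Let $K$ be convex with $0\in K$. Applying the theorem to the intersection of a dilate of $K$ with the sphere shows that, with the same probability, all points of $K$ in the subspace have norm $\lesssim\operatorname{gw}(K)/\sqrt m$.

**Scores with all features.** Put $\tilde F=\Sigma^{1/2}F$ and $\beta_c=\mathbb E[y_c\tilde F]$. Then $|\beta_c|^2\le p$ and $\langle\beta_c,\tilde F\rangle=\Pi Ty_c$. Expanding in eigenfunctions gives
$$\sum_c\|y_c-\Pi Ty_c\|^2\le\operatorname{cut}(y)/\gamma. \tag{3}$$

**Scores with $m$ features.** Let $\varepsilon=Lk\ln(2C)/(Cm)$ for a large absolute constant $L\ge1$, so that $\varepsilon\ge1/C$. Put $B=k/\varepsilon$ and $X_0=\{\ell\le B\}$. Then $\mu(X\setminus X_0)\le\varepsilon$. Define the symmetric polytope
$$K=\big\{\mathbb E[h\tilde F]:\ \operatorname{supp}h\subseteq X_0,\ |h|\le C^2,\ \mathbb E|h|\le1\big\}$$
and the seminorm $|z|_K=\max_{v\in K}\langle z,v\rangle$.

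If $|z|_K\le1/4$, then $W=\{x\in X_0:|\langle z,\tilde F(x)\rangle|>1/4\}$ has mass less than $C^{-2}$. Otherwise $h=\operatorname{sign}(\langle z,\tilde F\rangle)1_W/\mu(W)$ would give $|z|_K>1/4$.

For every $r\ge0$,
$$\operatorname{gw}(K)\le r+C^2\,\mathbb E_{x,g}\big[1_{X_0}(|\langle g,\tilde F\rangle|-r)_+\big]\le r+C^2\sqrt B\,e^{-r^2/(2B)}.$$
Taking $r=2\sqrt{B\ln C}$ gives $\operatorname{gw}(K)\lesssim\sqrt{B\ln(2C)}=\sqrt{Cm/L}$.

The linear functions of $f_O^{(m)}$ are $\langle v,\tilde F\rangle$, with $v$ in a uniformly random $m$-dimensional subspace $V$. With the stated probability, all points of $K\cap V^\perp$ have norm $\lesssim\sqrt{C/L}$. This event does not involve the labels. On it, linear programming duality gives
$$\min_{v\in V}|\beta_c-v|_K=\max_{z\in K\cap V^\perp}\langle\beta_c,z\rangle\lesssim\sqrt{2/L}.$$
Choose $L$ so that this minimum is at most $1/4$, and use the minimizers as probe weights.

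Outside a set of mass $\varepsilon+C\cdot C^{-2}\le2\varepsilon$, every score is within $1/4$ of $\Pi Ty_c$. By (3), outside a further set of mass $16\operatorname{cut}(y)/\gamma$, we have $|\Pi Ty_c-y_c|<1/4$ for every $c$. All remaining points are classified correctly.

**One rotation for all $m$.** Choose an absolute $m_0$ with $\sum_{m\ge m_0}2e^{-c_0m}<1$. Some $O$ then works for all $m_0\le m\le k$. For $m<m_0$ the bound is trivial after enlarging its constant, because Bessel's inequality gives
$$1=\sum_c\|\Pi y_c\|^2+\sum_c\|(I-\Pi)y_c\|^2\le pk+\operatorname{cut}(y)/\gamma.\qquad∎$$

### A.3 Proof of Theorem 5.1

Put $s=40(m+1)$.

**Lemma A.1.** *Fix $n=C's$ points in $\mathbb R^m$, not necessarily distinct, where $C'\ge2$. Label them uniformly at random subject to each of $C'$ classes receiving $s$ points. The best probe misclassifies at least $n/16$ points in expectation.*

*Proof.* Scores for additional classes cannot help, and ties can be removed by perturbing the biases. A prediction vector is therefore determined by a cell of an arrangement of $H=n\binom{C'}2$ hyperplanes in dimension $D=C'(m+1)=n/40$. The number of cells is at most
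$$(eH/D)^D\le(20eC'^2)^{n/40}\le C'^{\,n/5}.$$

Under independent uniform labels, a fixed prediction vector makes at most $n/8$ errors with probability at most $2^{0.544n}C'^{-7n/8}\le C'^{-0.33n}$. Hence some probe makes at most $n/8$ errors with probability at most $2^{-0.13n}$.

Equal class sizes form the most likely count vector. Since $s\ge80$, the number of count vectors is at most $(e(s+1))^{C'}\le2^{0.1n}$. After conditioning on equal sizes, the preceding probability is thus at most $2^{-0.03n}\le1/2$. ∎

We give one instance for each term of the theorem. In both, every class has mass exactly $1/C$.

**The term $k/(Cm)$.** Let $C'=\min\{C,\lfloor k/(2s)\rfloor\}\ge2$. Take $C's$ points of mass $1/(Cs)$, labeled as in Lemma A.1. Add one point of mass $1/C$ for each remaining class, and use the identity augmentation. There are at most $k/2+C\le k$ points, so $\sigma_{k+1}=0$. The augmentation error is zero, and the expected probing error is at least $C'/(16C)\gtrsim\min\{1,k/(Cm)\}$.

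**The term $\alpha/\gamma$.** Suppose $\alpha>0$, and put $\rho=\min\{1/2,\alpha/\gamma\}$. Take $Cs$ points of mass $\rho/(Cs)$, labeled as in Lemma A.1. Add one point of mass $(1-\rho)/C$ for each class.

The augmentation fixes the added points. It resamples each of the other points uniformly among those $Cs$ points with probability $\gamma$, and otherwise fixes it. The augmentation error is at most $\rho\gamma\le\alpha$. The operator $T$ has $C+1\le k$ eigenvalues equal to one, and all others equal $(1-\gamma)^2$. The expected probing error is at least $\rho/16$.

The harder of the two instances proves the theorem. ∎

### A.4 Proof of Theorem 5.2

Fix the constants
$$\theta=2^{-12},\qquad\delta=1/1728,\qquad\zeta=\delta/11.$$
Let $t=\lceil9/\gamma\rceil$ and $P=T^t$. Then
$$0\preceq P\preceq\theta I+\Pi,\qquad I-P\preceq t(I-T). \tag{4}$$
Let $w(x,x')=\mu(x)P(x,x')$, a symmetric probability measure on pairs. For a vector-valued function $u$, put
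$$\operatorname{Dir}(u)=\langle u,(I-P)u\rangle=\tfrac12\mathbb E_w|u(x)-u(x')|^2.$$
A *core* is a nonempty set $S$ such that $P(x,S)\ge3\theta$ for every $x\in S$.

#### Step 1: Large smooth features yield small cores

**Lemma A.2.** *Let $u\ne0$ be vector-valued, with $\mathbb E[uu^\top]\preceq I$ and $\operatorname{Dir}(u)\le\|u\|^2/576$. Suppose that $\ell\le B$ on $\operatorname{supp}u$. Then there are $b>0$ and a core $S\subseteq\operatorname{supp}u$ such that*
$$|u(x)|^2\le b\quad\text{for }x\in S,\qquad B\mu(S)\lesssim(B/b)^3.$$

*Proof.* **Restricting to one scale.** For $j\in\mathbb Z$, let $\psi_j(r)$ be the distance from $r$ to the complement of $(2^j,2^{j+2})$. Each $\psi_j$ is 1-Lipschitz, and $\psi_j(r)\le r$ for $r\ge0$. At any $r>0$, at most two of these functions are nonzero, and one is at least $r/3$.

With $\hat u=u/|u|$, define $U_j=\psi_j(|u|)\,\hat u\otimes\hat u$, taking it to be zero where $u=0$. Let $Z_j=\operatorname{supp}U_j$. If $u(x)$ and $u(x')$ have lengths $r,r'$ and angle $\phi$, then
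$$|U_j(x)-U_j(x')|^2=(\psi_j(r)-\psi_j(r'))^2+2\psi_j(r)\psi_j(r')(1-\cos^2\phi)\le2|u(x)-u(x')|^2.$$
At most four indices contribute for each pair. Therefore
$$\sum_j\operatorname{Dir}(U_j)\le8\operatorname{Dir}(u),\qquad\sum_j4^j\mu(Z_j)\le2\|u\|^2,\qquad\sum_j\|U_j\|^2\ge\frac{\|u\|^2}9.$$
It follows that some $j$ with $Z_j\ne\emptyset$ satisfies
$$\operatorname{Dir}(U_j)+4^j\mu(Z_j)/144\le\|U_j\|^2/4.$$
Write $U=U_j$, $Z=Z_j$ and $b=4^{j+2}$. We have
$$b/16<|u|^2<b\ \text{ on }Z,\qquad\operatorname{Dir}(U)\le\|U\|^2/4,\qquad\|U\|^2\gtrsim b\mu(Z). \tag{5}$$

**A nonnegative function that decays slowly.** Let $G(x,z)=\langle U(x),U(z)\rangle$ and $g_z=G(\cdot,z)$. On $Z\times Z$,
$$0\le G(x,z)\le\min\Big\{|\langle u(x),u(z)\rangle|,\ \frac{16}b\langle u(x),u(z)\rangle^2\Big\}.$$
The covariance assumption gives $\|g_z\|^2\le b$ and $\|g_z\|_1\le16$ for $z\in Z$.

Let $Q$ be the compression of $P$ to functions supported on $Z$. Let $H$ be the spectral projector of $Q$ for $[1/2,1]$. By (4),
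$$\tfrac12\operatorname{rank}H\le\operatorname{tr}(HP)\le\theta\operatorname{rank}H+\mathbb E[1_Z\ell],$$
so $\operatorname{rank}H\le4B\mu(Z)$. By (5), we also have $\|(I-H)U\|^2\le2\operatorname{Dir}(U)\le\|U\|^2/2$.

Viewing $G$ as an integral operator with respect to $\mu$, we obtain $\operatorname{tr}(HG)=\|HU\|^2\gtrsim b\mu(Z)$. Hence
$$\sum_{z\in Z}\mu(z)\|Hg_z\|^2=\|HG\|_{\rm HS}^2\ge\frac{\operatorname{tr}(HG)^2}{\operatorname{rank}H}\gtrsim\frac{b^2\mu(Z)}B.$$
Thus some $g=g_z$ satisfies $\|Hg\|^2=b/\eta$ with $1\le\eta\lesssim B/b$. For every integer $i\ge0$,
$$\|Q^ig\|\ge2^{-i}\sqrt{b/\eta}. \tag{6}$$

**Without small cores, it would decay faster.** Suppose that $Z$ contains no core of mass at most $\nu$. Any $W\subseteq Z$ of mass at most $\nu$ can then be emptied by repeatedly deleting a point whose transition probability into the remaining set is below $3\theta$. Deleting $x$ removes internal weight at most $6\theta\mu(x)$. Therefore $w(W,W)\le6\theta\mu(W)$.

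Let $h\ge0$ be supported on such a set. Integrating over the level sets of $h^2$ gives $\mathbb E_w\min\{h(x)^2,h(x')^2\}\le6\theta\|h\|^2$. The corresponding maximum has expectation at most $2\|h\|^2$. By Cauchy–Schwarz and $0\preceq Q\preceq I$,
$$\|Qh\|^2\le\langle h,Qh\rangle\le\sqrt{12\theta}\,\|h\|^2\le\|h\|^2/16.$$

Now take any nonzero $h\ge0$ on $Z$, and split it according to whether $h>\|h\|_1/\nu$. The first part has support of mass at most $\nu$. The second has norm at most $\|h\|_1/\sqrt\nu$. Consequently,
$$\|Qh\|\le\|h\|/4+\|h\|_1/\sqrt\nu.$$
The operator $Q$ preserves nonnegativity and does not increase the $L^1$ norm. Iterating gives
$$\|Q^ig\|\le4^{-i}\sqrt b+22/\sqrt\nu.$$

Choose $i$ with $2\sqrt\eta\le2^i<4\sqrt\eta$. Comparison with (6) yields $22/\sqrt\nu\ge\sqrt b/(8\eta)$, that is, $\nu\le(176\eta)^2/b$. Hence $Z$ contains a core of mass at most $2(176\eta)^2/b\lesssim B^2/b^3$. ∎

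#### Step 2: Features for a known distribution of labelings

There are finitely many balanced labelings of $X$, and only finitely many error vectors $(\mathcal E(f,y))_y$. By von Neumann's minimax theorem, it suffices to fix an arbitrary distribution over balanced labelings and find an encoder with
$$\mathbb E_y\mathcal E(f,y)\lesssim\mathbb E_y\operatorname{cut}(y)/\gamma+k/(Cm). \tag{7}$$
The payoff in this finite game is $\mathcal E(f,y)$ minus a fixed absolute multiple of $\operatorname{cut}(y)/\gamma$. The encoder in (7) may depend on the distribution, but not on the labeling drawn from it.

Define
$$d(x,x')=\Pr_y[y(x)\ne y(x')],\qquad a(x)=\sum_{x'}P(x,x')d(x,x').$$
Then $d$ is a pseudometric, and (4) gives
$$\mathbb Ea\le t\,\mathbb E_y\operatorname{cut}(y). \tag{8}$$

The kernel $1-d(x,x')=\mathbb E_y\sum_cy_c(x)y_c(x')$ is positive semidefinite. Write it as $\sum_i\kappa_i\varphi_i(x)\varphi_i(x')$, where $\kappa_i\ge0$ and the $\varphi_i$ form an orthonormal basis of $L^2(\mu)$. For $s>0$, put
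$$v_s(x)=\big(\varphi_i(x)1[\kappa_i>s]\big)_i,\qquad\beta_c=(\langle y_c,\varphi_i\rangle)_i.$$
These satisfy $|\beta_c|^2\le p$ and $\mathbb E[v_sv_s^\top]\preceq I$, as well as
$$\int_0^\infty|v_s(x)|^2ds=1,\qquad\int_0^\infty|v_s(x)-v_s(x')|^2ds=2d(x,x'). \tag{9}$$
Since $\mathbb E_y\sum_c\beta_c\beta_c^\top=\operatorname{diag}(\kappa_i)$, we also have
$$\Delta_s(x):=\mathbb E_y\sum_c\big(y_c(x)-\langle\beta_c,v_s(x)\rangle\big)^2=\sum_{\kappa_i\le s}\kappa_i\varphi_i(x)^2\le\int_0^s|v_r(x)|^2dr. \tag{10}$$

**Lemma A.3.** *Let $0<q<\delta^2$. Suppose that $R\ne\emptyset$, that $\ell\le B$ and $a\le q$ on $R$, and that $w(R,R^c)\le\delta\mu(R)$. Then there are a core $S\subseteq R$ and numbers $s,b>0$ such that*
$$|v_s|^2\le b\ \text{ and }\ \Delta_s\le q/\delta^2\ \text{ on }S,\qquad B\mu(S)\lesssim(B/b)^3.$$

*Proof.* Put $\varepsilon=q/\delta^2<1$. By (9), each $x\in R$ has a number $\lambda(x)$ with $\int_0^{\lambda(x)}|v_s(x)|^2ds=\varepsilon$. Define
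$$u_s(x)=v_s(x)\,1[x\in R,\ s\le\lambda(x)].$$
Then $\mathbb E[u_su_s^\top]\preceq I$ and $\int\|u_s\|^2ds=\varepsilon\mu(R)$.

For $x,x'\in R$ with $\lambda(x)\le\lambda(x')$, Cauchy–Schwarz and (9) give
$$\int\langle u_s(x),u_s(x')\rangle ds=\varepsilon-\int_0^{\lambda(x)}\langle v_s(x),v_s(x)-v_s(x')\rangle ds\ge\varepsilon-\sqrt{2\varepsilon d(x,x')}.$$
The resulting inequality is symmetric in $x$ and $x'$. Summing against $w$ and using $a\le q$,
$$\int\langle u_s,Pu_s\rangle ds\ge\big(\varepsilon(1-\delta)-\sqrt{2\varepsilon q}\big)\mu(R)\ge(1-3\delta)\varepsilon\mu(R).$$
Thus some $u_s\ne0$ has $\operatorname{Dir}(u_s)\le3\delta\|u_s\|^2=\|u_s\|^2/576$. Apply Lemma A.2 to it. On its support, $u_s=v_s$ and $s\le\lambda(x)$, so (10) gives $\Delta_s\le\varepsilon$. ∎

#### Step 3: The true class usually has substantial mass in the core

Let $S$ be a core on which $\ell\le B$ and $a\le q$. Given a labeling, say that class $c$ *claims* $S$ if $\mathbb E[1_Sy_c]\ge\theta/B$. Call $z\in S$ an *anchor* if
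$$\Pr_y[\text{class }y(z)\text{ does not claim }S]\le q/(\theta\zeta).$$

**Lemma A.4.** *The anchors of $S$ have mass at least $(1-\zeta)\mu(S)$.*

*Proof.* Let $W$ be the intersection of $S$ with a class that does not claim it. Since $\|\Pi1_W\|=|\mathbb E[1_WF]|\le\sqrt B\,\mu(W)$, equation (4) gives
$$w(W,W)\le\theta\mu(W)+B\mu(W)^2\le2\theta\mu(W).$$
Because $S$ is a core, $w(W,S\setminus W)\ge\theta\mu(W)$. Every pair counted here has different labels.

Summing over these classes and averaging over $y$ shows that the expected mass of points of $S$ whose class does not claim $S$ is at most $q\mu(S)/\theta$. Markov's inequality finishes the proof. ∎

#### Step 4: Placing anchors near most samples

Put $n=\lfloor m/3\rfloor$, $\rho_j=2^{-j}$ and $B_j=k/(\zeta\rho_j)$. Let $J\ge1$ be the largest integer with $2pB_J\le\theta n$. If there is none, then $k/(Cm)\gtrsim1$ and (7) is trivial. Otherwise, maximality gives
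$$\rho_J\lesssim k/(Cm). \tag{11}$$

For $1\le j\le J$, define the nondecreasing sequence
$$q_j=\rho_J+\min\{q\ge0:\mu(a>q)\le\zeta\rho_j\}.$$
The minimum exceeds $r$ exactly when $\rho_j<\mu(a>r)/\zeta$. The sum of all such $\rho_j$ is at most $2\mu(a>r)/\zeta$. Integrating over $r$ gives
$$\sum_{j=1}^J\rho_jq_j\le\rho_J+2\mathbb Ea/\zeta. \tag{12}$$

Let $J'\le J$ be the last index with $q_{J'}<\delta^2$, or zero if there is none. If $J'<J$, then $\rho_{J'}\le2\rho_{J'+1}q_{J'+1}/\delta^2$. In all cases,
$$\rho_{J'}\lesssim\rho_J+\mathbb Ea. \tag{13}$$

Set $r_0=0$ and $r_j=r_{j-1}+q_j/\zeta^2$. We construct sets of anchors $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_{J'}$ such that
$$R_j:=\{x:d(x,K_j)>r_j\}\quad\text{satisfies}\quad\mu(R_j)\le\rho_j. \tag{14}$$
Here $d(x,\emptyset)=\infty$, so $R_0=X$, and the sets $R_j$ decrease. The anchors added in stage $j$ will come from pairwise disjoint cores in $R_{j-1}$, each given by Lemma A.3 with parameters $B_j,q_j$.

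Start stage $j$ with $K=K_{j-1}$, and suppose that currently $\mu(d(\cdot,K)>r_j)>\rho_j$. Divide $(r_{j-1},r_j]$ into $1/\zeta$ intervals of length $q_j/\zeta$. The points whose distance to $K$ lies in $(r_{j-1},r_j]$ have total mass at most $\mu(R_{j-1})-\rho_j\le\rho_j$. Hence one of the annuli
$$\{x:r<d(x,K)\le r+q_j/\zeta\}$$
has mass at most $\zeta\rho_j$.

For this $r$, form $R$ from $\{d(\cdot,K)>r\}\subseteq R_{j-1}$ by deleting the following points.

- Points with $\ell>B_j$. They have mass at most $\zeta\rho_j$.
- Points with $a>q_j$. They have mass at most $\zeta\rho_j$.
- Points of cores already chosen in this stage. Their anchors lie in $K$, so only non-anchors need deletion. By Lemma A.4, these have mass at most $\zeta\mu(R_{j-1})\le2\zeta\rho_j$.

Thus $\mu(R)\ge(1-4\zeta)\rho_j\ge\rho_j/2$.

By the triangle inequality, a pair leaving $R$ ends at a deleted point, starts in the annulus, or has $d$-length greater than $q_j/\zeta$. Since $a\le q_j$ on $R$, pairs of the last kind have weight at most $\zeta\mu(R)$. Therefore
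$$w(R,R^c)\le4\zeta\rho_j+\zeta\rho_j+\zeta\mu(R)\le\delta\mu(R).$$

Lemma A.3 supplies a new core in $R$, and we add its anchors to $K$. The cores of one stage are disjoint and $X$ is finite, so this process stops. Taking $K_j$ to be the final $K$ gives (14).

#### Step 5: The encoder and its error

Assign distinct real numbers $\xi_S$ to all chosen cores. Let $\Gamma$ be an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries, independent of $y$. Each anchor $z$ was added with exactly one core $S$, which has parameters $s,b$ from Lemma A.3. Define
$$\operatorname{code}(z)=\big(\Gamma v_s(z),\ \xi_S,\xi_S^2,\dots,\xi_S^{2n}\big)\in\mathbb R^{3n}.$$

For $x\in R_{j-1}\setminus R_j$, choose $\pi(x)\in K_j$ with $d(x,\pi(x))\le r_j$, and set $f(x)=\operatorname{code}(\pi(x))$. Set $f=0$ on $R_{J'}$. Pad with zeros to dimension $m$.

Given $y$, each class claims at most $pB_j/\theta$ cores of stage $j$, since these are disjoint. It therefore claims at most $2pB_J/\theta\le n$ cores in total. Consequently, the score
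$$\langle\Gamma\beta_c,\Gamma v_s(z)\rangle-\Lambda\prod_{S'\text{ claimed by }c}(\xi_S-\xi_{S'})^2$$
is an affine function of $\operatorname{code}(z)$, with coefficients that do not depend on $z$. The product vanishes if $c$ claims $S$ and is positive otherwise. For sufficiently large $\Lambda$, at every anchor, each class claiming its core beats each class that does not.

Consider an anchor $z$ from stage $j$. Its code is classified as $y(z)$ unless one of three events occurs.

1. Class $y(z)$ does not claim $S$. This has probability at most $q_j/(\theta\zeta)$.
2. Some class has $|\langle\beta_c,v_s(z)\rangle-y_c(z)|\ge1/4$. This has probability at most $16\Delta_s(z)\le16q_j/\delta^2$.
3. Some class claiming $S$ has $|\langle\Gamma\beta_c,\Gamma v_s(z)\rangle-\langle\beta_c,v_s(z)\rangle|\ge1/4$.

To bound the third event, condition on $y$. For each class, the difference is an average of $n$ independent centered variables whose $L^6$ norms are $\lesssim|\beta_c||v_s(z)|\le\sqrt{pb}$. Expanding the sixth power shows that its sixth moment is $\lesssim(pb/n)^3$. At most $B_j\mu(S)/\theta\lesssim(B_j/b)^3$ classes claim $S$. By Markov's inequality and a union bound, the third event has probability
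$$\lesssim\Big(\frac{B_j}b\Big)^3\Big(\frac{pb}n\Big)^3=\Big(\frac{pB_j}n\Big)^3\le\Big(\frac{\rho_J}{\rho_j}\Big)^3.$$

All three bounds are nondecreasing in $j$, so they hold for every anchor in $K_j$. For $x\in R_{j-1}\setminus R_j$, we also have $\Pr_y[y(x)\ne y(\pi(x))]\le r_j$. Using (14),
$$\mathbb E_{\Gamma,y}\mathcal E(f,y)\lesssim\rho_{J'}+\sum_{j=1}^{J'}\rho_j\Big(r_j+q_j+(\rho_J/\rho_j)^3\Big).$$

Finally,
$$\sum_j\rho_jr_j\le2\zeta^{-2}\sum_j\rho_jq_j,\qquad\sum_{j\le J}\rho_j(\rho_J/\rho_j)^3\le2\rho_J.$$
By (12) and (13), the expected error is $\lesssim\mathbb Ea+\rho_J$. Equations (8) and (11) then give (7) for some realization of $\Gamma$. This proves the theorem. ∎

### A.5 Proof of Corollary 5.3

For the first part, concatenate encoders from Theorem 5.2 of widths $3,6,12,\dots$. Every prefix of length $m\ge3$ contains a complete block of width at least $m/4$, and the probe can ignore all other coordinates.

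For the upper bound in the second part, take $k=m+4\tau$. Then $(4\tau+1)\sigma_{k+1}^2\le\tau$, so (2) holds with $\gamma=1/2$. Since $m\le\tau$, Theorem 5.2 gives error $O(\alpha+\tau/(Cm))$.

For the lower bound, apply Theorem 5.1 with $k=\tau$ and $\gamma=1$. The resulting graph has at most $\tau$ nonzero eigenvalues, so $\sum_{i>m}\sigma_i^2\le\tau$. ∎
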